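# A Descent Conjugate Gradient Method with the Optimal Rate on Convex Functions with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

On convex quadratics, the conjugate gradient method reduces the error at the optimal rate $O(1/k^2)$. The variants known to keep this rate on nonquadratic functions leave the two-term recurrence $d_k=-g_k+\beta_kd_{k-1}$. We show that the recurrence is sufficient when the Hessian is Lipschitz continuous. Our method generates sufficient descent directions for any step lengths, uses an Armijo-type test with a quartic term, and needs no problem constants. If $f$ is convex and has a Lipschitz Hessian on a bounded initial level set, then $f(x_k)-f^*=O(1/k^2)$, with a constant independent of the dimension. The Lipschitz constant of the Hessian enters the bound but may have any size. If $f$ is also strongly convex with condition number $\kappa$, the method needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, plus a number independent of $\varepsilon$. In these results each iteration uses one gradient and $O(\log(1/\varepsilon))$ function values. We also show that no method has the rate $O(1/k^2)$ on this class under the more common Armijo-type test with a quadratic term.

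**Keywords:** *unconstrained optimization, conjugate gradient method, Armijo-type line search, sufficient descent, optimal complexity*

## 1. Introduction

We study the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ has a continuous gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A conjugate gradient method for (1) takes steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{2}$$

along the directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{3}$$

Classical choices of $\beta_k$ are found in [1-4]. The choice $\beta_k=0$ is a restart.

Many later formulas are designed so that the sufficient descent condition

$$g_k^Td_k\le-c\|g_k\|^2,\qquad c>0, \tag{4}$$

holds whatever line search is used [5-7]. For example, Li [7] takes

$$\beta_k=\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}}\Big(1-\eta\,\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}\Big),\qquad \tfrac14<\eta<1,$$

and accepts a step when

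$$f(x_k+\alpha_kd_k)\le f_k-\delta\alpha_k^2\|d_k\|^4. \tag{5}$$

Li closes by observing that these directions are not conjugate. This matters because conjugacy is the classical source of speed. On quadratics it gives the error $O(1/k^2)$ and the iteration count $O(\sqrt\kappa\log(1/\varepsilon))$, where steepest descent gives $O(1/k)$ and $O(\kappa\log(1/\varepsilon))$. We ask whether a method satisfying (2)-(5) can have this speed globally on nonquadratic functions.

The existing evidence is mostly negative. Nemirovsky and Yudin [8] and Das Gupta, Freund, Sun and Taylor [9] showed that the worst-case behavior of classical formulas is no better than that of steepest descent. The recurrence (2)-(3) also contains the heavy-ball method. Goujaud, Taylor and Dieuleveut [10] proved that no constant parameters accelerate that method uniformly over starting points, even when the Hessian is Lipschitz. For predetermined heavy-ball schedules on convex functions with Lipschitz gradient, Ma and Zhang [11] proved a lower bound of order $k^{-(1+\sqrt5)/2}/\log k$. The upper bound they record, from the silver step sizes [12], has exponent about $1.27$.

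The known positive results go outside (2)-(3). Nesterov's method [13] evaluates the gradient at an extrapolated point. The sequential subspace method [14] minimizes over three directions. The closest results are those of Karimi and Vavasis [15,16]. Their conjugate gradient methods attain the optimal rates by falling back on geometric descent or accelerated gradient steps.

In this paper we give a method that satisfies (2)-(5) at every iteration. Let $f$ be convex with a bounded initial level set. Let $L$ and $M$ be Lipschitz constants of the gradient and the Hessian on this set, and let $D$ be the largest distance from a point of the set to the solution set. If the initial trial step is at least $1/L$, then after an explicitly bounded number of iterations

$$f_k-f^*\le C\Big(\frac{(L+MD)D^2}{k^2}+\frac{\delta L^2D^4}{k^3}\Big), \tag{6}$$

where $C$ is an absolute constant. The order $k^{-2}$ is optimal already for quadratics. To our knowledge, no method of the form (2)-(3), with or without descent, was known to attain it on this class. The same algorithm adapts to quadratic growth and to Hölder continuous Hessians. Unlike the bounds in [13-16], (6) involves $M$.

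Section 2 states the method. Section 3 proves global convergence and the rates. Section 4 gives two lower bounds.

## 2. Algorithm

We start from the momentum iteration without friction,

$$u_k=u_{k-1}-g_k,\qquad x_{k+1}=x_k+hu_k,$$

which approximately conserves the energy $f+\frac h2\|u\|^2$. Restarted dynamics of this kind were studied for convex problems in [17,18]. Marumo and Takeda [19] used this iteration for nonconvex problems and controlled its energy error by the trapezoidal rule, an idea that we borrow.

The iteration violates both (4) and (5). We make two repairs, each of which leaves the energy essentially unchanged.

* If the new direction does not descend enough, we instead reflect $u_{k-1}$ in the tangent plane of the level surface, as in a billiard. This preserves $\|u\|$.
* If the step $h$ violates (5), we shorten it only until (5) barely holds. This nearly preserves $f$, because the term in (5) is of fourth order.

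The first repair gives

$$w_k=\max\Big\{1,\ \frac{2w_{k-1}\,g_k^Td_{k-1}}{\|g_k\|^2}\Big\},\qquad \beta_k=\frac{w_{k-1}}{w_k}. \tag{7}$$

For the second, put $u_k=w_kd_k$ and

$$\psi_k(\tau)=\frac{f_k-f(x_k+\tau u_k)}{\tau}-\delta\tau\|u_k\|^2\|d_k\|^2,\qquad \psi_k(0)=-g_k^Tu_k .$$

For $\tau>0$, the inequality $\psi_k(\tau)\ge0$ is exactly (5) with $\alpha_k=\tau w_k$.

The iterations between two restarts form a *cycle*. Below, $p$ is the first index of the current cycle and $T$ is a cap on its length.

**Algorithm 1:**

Step 1. Choose $x_0\in R^n$, $\delta\ge0$ and $h_0>0$. Set $h=h_0$, $T=1$ and $k=p=0$.

Step 2. If $g_k=0$, stop. If $k=p$, set $w_k=1$ and $d_k=-g_k$. Otherwise compute $d_k$ from (3) and (7).

Step 3. If $\psi_k(h)\ge0$, set $\tau_k=h$. Otherwise find by bisection a number $\tau_k\in(0,h)$ with

$$0\le\psi_k(\tau_k)\le\frac{\|u_k\|^2}{16T}. \tag{8}$$

Set $\alpha_k=\tau_kw_k$ and $x_{k+1}=x_k+\alpha_kd_k$.

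Step 4. Apply the first of the following cases that holds, if any.

* (a) If $\|g_{k+1}-g_k\|>\frac14\|u_k\|$, end the cycle and halve $h$.
* (b) If $f_p-f_{k+1}<\frac h4\|u_k\|^2$, end the cycle.
* (c) If $k+1-p=T$, end the cycle. Let it be the $j$-th cycle of type (c), and put $\Delta^{(j)}=f_p-f_{k+1}$. If $j\in\{50,75,100,\dots\}$ and $\Delta^{(j)}>\frac12\Delta^{(j-25)}$, double $T$.

Step 5. If the cycle has ended, set $p=k+1$. Increase $k$ by one and return to Step 2.

Comparing successive decreases to adjust a restart period, as in (c), follows Alamo, Krupa and Limon [20].

Throughout, we write

$$a_k=-g_k^Tu_k,\qquad b_k=g_{k+1}^Tu_k .$$

**Theorem 1.** *For any step lengths, the directions of Step 2 satisfy*

$$g_k^Td_k\le-\tfrac12\|g_k\|^2,\qquad \|g_k\|\le2\|u_k\|. \tag{9}$$

*In a cycle starting at $p$ we have $\|u_p\|^2=a_p$, and for $k>p$*

$$\|u_k\|^2-\|u_{k-1}\|^2=a_k-b_{k-1}\ge0,\qquad \|u_k\|\le\|u_{k-1}\|+\|g_k\|. \tag{10}$$

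**Proof.** The case $k=p$ is clear. For $k>p$, (3) and (7) give

$$u_k=u_{k-1}-w_kg_k,\qquad w_k=\max\{1,\,2b_{k-1}/\|g_k\|^2\}.$$

Hence $a_k=w_k\|g_k\|^2-b_{k-1}$. Since $b_{k-1}\le\frac12w_k\|g_k\|^2$, we get $a_k\ge\frac12w_k\|g_k\|^2\ge b_{k-1}$. This proves (9). Also,

$$\|u_k\|^2-\|u_{k-1}\|^2=w_k^2\|g_k\|^2-2w_kb_{k-1}=w_k(a_k-b_{k-1}).$$

If $w_k=1$, this identity and the triangle inequality give (10). If $w_k>1$, then $a_k=b_{k-1}$ and $\|u_k\|=\|u_{k-1}\|$, so (10) holds again. ∎

Step 3 is well defined. The function $\psi_k$ is continuous on $[0,h]$, and $\psi_k(0)=a_k>0$. Bisection keeps a bracket with $\psi_k<0$ at its right end and $\psi_k\ge\min\{a_k,\|u_k\|^2/(16T)\}$ at its left end. By uniform continuity it stops after finitely many trials.

## 3. The Properties and the Global Convergence Rate

**Assumption A.** The set $\Omega=\{x: f(x)\le f_0\}$ is bounded, and $g$ is Lipschitz on the convex hull of $\Omega$ with constant $L$. We enlarge $L$, if necessary, so that $L\ge1/h_0$.

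By (5), all iterates lie in $\Omega$. Since $\|g_{k+1}-g_k\|\le Lh\|u_k\|$, case (a) can occur only when $h>1/(4L)$. Therefore

$$h\ge\frac1{8L}\ \text{ always, and case (a) occurs at most }\log_2(8h_0L)\text{ times}. \tag{11}$$

Global convergence does not require convexity.

**Theorem 2.** *Let Assumption A hold and let $\delta>0$. Then Algorithm 1 either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** If the algorithm does not stop, it has infinitely many cycles. Let $\gamma=\max_\Omega\|g\|$. At the first index $p$ of a cycle we have $u_p=d_p=-g_p$, so

$$\psi_p(\tau_p)\ge\|g_p\|^2\big(1-\tau_p(L/2+\delta\gamma^2)\big).$$

Thus either $\tau_p=h\ge1/(8L)$, or (8) gives $\tau_p\ge\frac{15}{16}(L/2+\delta\gamma^2)^{-1}$. By (5), the sum of $\delta\tau_p^2\|g_p\|^4$ over all cycles is finite. Hence $g_p\to0$. ∎

**Assumption B.** The function $f$ is convex, and one of the following holds.

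1. $\nu=0$ and $M=L$. This requires no further smoothness.
2. $\nu\in(0,1]$, $f$ is twice differentiable near $\Omega$, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu$ for all $x,y\in\Omega$.

Every coercive convex function of class $C^3$ satisfies Assumptions A and B with $\nu=1$, for every $x_0$.

Both assumptions are in force for the rest of this section. Let $X^*$ be the solution set, let $e_k=f_k-f^*$, and suppose that $e_0>0$. For a cycle consisting of the iterations $p,\dots,q$, write

$$\ell=q-p+1,\qquad \Delta=f_p-f_{q+1},\qquad U=\|u_q\|.$$

The symbols $h$ and $T$ denote the values used during the cycle. By (10), $\|d_k\|\le\|u_k\|\le U$ for $p\le k\le q$.

The first lemma shows that the decrease of $f$ accounts for the kinetic energy $hU^2$, up to errors of higher order.

**Lemma 1.** *In a cycle that is not of type (a),*

$$\tfrac58hU^2\le2\Delta+\ell\Big(\tfrac M4(hU)^{2+\nu}+2\delta h^2U^4\Big). \tag{12}$$

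**Proof.** Fix $k$ in the cycle. Put $s=\tau_ku_k$ and $\varphi(t)=f(x_k+ts)$. Integration by parts gives

$$\varphi(1)-\varphi(0)-\frac{\varphi'(0)+\varphi'(1)}2=\int_0^{1/2}\big(\tfrac12-t\big)\big(\varphi''(t)-\varphi''(1-t)\big)\,dt\le\frac M8\|s\|^{2+\nu}.$$

For $\nu=0$, the inequality holds because $0\le\varphi''\le L\|s\|^2$ almost everywhere. Since $\varphi'(0)=-\tau_ka_k$, $\varphi'(1)=\tau_kb_k$ and $\tau_k\le h$, we obtain

$$h(a_k-b_k)\le2h\,\frac{f_k-f_{k+1}}{\tau_k}+\frac M4(hU)^{2+\nu}.$$

If $\tau_k=h$, the first term on the right equals $2(f_k-f_{k+1})$. Otherwise, by (8), it is at most $2\delta h^2U^4+hU^2/(8T)$. Both expressions are nonnegative, so their sum is a bound in either case.

By Theorem 1, $\sum_{k=p}^q(a_k-b_k)=U^2-b_q$. Summing over the cycle and using $\ell\le T$, we get

$$h(U^2-b_q)\le2\Delta+\tfrac18hU^2+\ell\Big(\tfrac M4(hU)^{2+\nu}+2\delta h^2U^4\Big).$$

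Since (a) does not hold, $b_q=-a_q+(g_{q+1}-g_q)^Tu_q\le U^2/4$. This gives (12). ∎

The second lemma is a discrete form of the virial identity of mechanics. It shows that convexity forces the kinetic energy to grow.

**Lemma 2.** *In every cycle,*

$$e_{q+1}\le\frac{U\operatorname{dist}(x_{q+1},X^*)}{\ell}+hU^2. \tag{13}$$

**Proof.** Let $x^*$ be the solution nearest to $x_{q+1}$. Within this proof put $u_{p-1}=0$, so that $w_kg_k=u_{k-1}-u_k$ for $p\le k\le q$. Using $w_k\ge1$, the monotonicity of $f_k$, convexity and summation by parts, we find

$$\ell\,e_{q+1}\le\sum_{k=p}^qw_kg_k^T(x_k-x^*)=\sum_{k=p}^q\tau_k\|u_k\|^2-u_q^T(x_{q+1}-x^*).$$

The right side is at most $\ell hU^2+U\|x_{q+1}-x^*\|$. ∎

To treat convex and strongly convex problems together, fix a function $r:(0,e_0]\to(0,\infty)$ such that

$$\operatorname{dist}(x,X^*)\le r(E)\ \text{ whenever } f(x)-f^*\le E,\qquad r(E)^2/E\ \text{ is nonincreasing}. \tag{14}$$

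Put $E_i=2^{-i}e_0$ and $r_i=r(E_i)$ for $i\ge0$. A point has *level* $E_i$ if its error lies in $(E_i/2,E_i]$. The level of a cycle is the level of its final point $x_{q+1}$. Define

$$t(E,h)=\frac{2r(E)}{\sqrt{hE}},\qquad t_i=t\Big(E_i,\frac1{8L}\Big)=\Big(\frac{32Lr_i^2}{E_i}\Big)^{1/2}.$$

The function $t$ is nonincreasing in both arguments. Since $e_0\le Lr_0^2/2$, we have $t_i\ge t_0\ge8$.

For a cycle of level $E$, Lemma 2 gives

$$hU^2\ge\frac{e_{q+1}}2>\frac E4\qquad\text{or}\qquad \ell\le\frac{2U\,r(E)}{e_{q+1}}<\frac{4U\,r(E)}E. \tag{15}$$

A cycle of type (c) has $\ell=T$ and $\Delta\ge hU^2/4$. For such a cycle, (15) yields

$$\Delta\ge\frac{e_{q+1}}8\min\Big\{1,\frac{T^2}{t(E,h)^2}\Big\}. \tag{16}$$

**Lemma 3.** *A cycle that starts at a point of level $E$ has $T\le\max\{1,4t(E,h)\}$.*

**Proof.** Suppose that $T>\max\{1,4t(E,h)\}$. Let the last doubling have occurred after the $j$-th cycle of type (c).

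The cycles of type (c) numbered $j-25,\dots,j$ had caps at least $T/4>t(E,h)$. Their levels were at least $E$, and their trial steps were at least $h$. So the minimum in (16) equals one for each of them. In particular, each multiplies the error by at most $8/9$.

Let $e$ be the error after the one numbered $j-25$. Then

$$\Delta^{(j-25)}\ge\frac e8,\qquad \Delta^{(j)}\le\Big(\frac89\Big)^{24}e<\frac e{16}.$$

Hence no doubling occurred, a contradiction. ∎

Let $N(\varepsilon)$ be the first $k$ with $e_k\le\varepsilon$. Below, $C$ denotes absolute constants.

**Lemma 4.** *For $0<\varepsilon<e_0$, let $K=\delta e_0+\log_2(8h_0L)$. Then*

$$N(\varepsilon)\le CK+C\sum_{i:\,E_i>\varepsilon}\left[\Big(\frac{Lr_i^2}{E_i}\Big)^{\frac12}+\Big(\frac{Mr_i^{2+\nu}}{E_i}\Big)^{\frac1{1+\nu}}+\Big(\frac{\delta L^2r_i^4}{E_i}\Big)^{\frac13}\right]. \tag{17}$$

**Proof.** Let $I$ be the last index with $E_I>\varepsilon$. By Lemma 3, the cycle in which the error first falls to $\varepsilon$ or below has length at most $4t_I$. Every earlier cycle has a level $E_i$ with $i\le I$, and its cap is at most $4t_i$.

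The first cycles of the levels contribute at most $4\sum_{i\le I}t_i$ iterations, and we set them aside. The remaining cycles of level $E_i$ start and end at that level. Their decreases therefore add up to at most $E_i/2$. We count their iterations in four groups.

*Cycles of type (a).* Their values of $h$ are distinct numbers of the form $2^{-m}h_0$, all larger than $1/(4L)$. By Lemma 3, each such cycle has length at most $1+4t(E_I,h)$. Summing a geometric series and using (11), we bound their total length by $\log_2(8h_0L)+Ct_I$.

*Cycles of type (b) with $\ell=1$.* Here $u_p=-g_p$. Since (a) does not hold, convexity gives

$$\Delta\ge\tau_p\,g_{p+1}^Tg_p\ge\tfrac34\tau_pU^2 .$$

Condition (b) then implies $\tau_p<h$. So (8) applies and gives $\Delta/\tau_p\le\delta\tau_pU^4+U^2/16$. Therefore $\delta\tau_pU^2\ge11/16$ and $\delta\Delta>1/2$. There are at most $2\delta e_0$ such cycles.

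*Cycles of type (b) with $\ell\ge2$ and level $E_i$.* Neither (a) nor (b) held at iteration $q-1$. By (9) and (10),

$$\|g_q\|\le\tfrac94\|u_{q-1}\|,\qquad U\le\tfrac{13}4\|u_{q-1}\|.$$

Consequently

$$\Delta\ge f_p-f_q\ge\frac h4\|u_{q-1}\|^2\ge\frac{hU^2}{43}. \tag{18}$$

If the first alternative of (15) holds, then $\Delta>E_i/172$. There are at most 86 such cycles, and their total length is at most $344t_i$.

Otherwise $\ell<4Ur_i/E_i$, and (18) gives

$$\ell\le\frac{172\Delta}{E_i}\cdot\frac{r_i}{hU}. \tag{19}$$

Condition (b) says that $\Delta<hU^2/4$. By Lemma 1, one of the two error terms in (12) then exceeds $hU^2/16$. That is,

$$4\ell Mh(hU)^\nu>1\qquad\text{or}\qquad32\,\ell\delta hU^2>1 .$$

Inserting $\ell<4Ur_i/E_i$, we obtain

$$16Mr_i(hU)^{1+\nu}>E_i\qquad\text{or}\qquad128\,\delta r_i(hU)^3>h^2E_i .$$

Since $h\ge1/(8L)$, in either case

$$\frac{r_i}{hU}\le C\Big(\frac{Mr_i^{2+\nu}}{E_i}\Big)^{\frac1{1+\nu}}+C\Big(\frac{\delta L^2r_i^4}{E_i}\Big)^{\frac13}. \tag{20}$$

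Now sum (19) and use $\sum\Delta\le E_i/2$. The total length of these cycles is at most 86 times the right side of (20).

*Cycles of type (c) and level $E_i$.* Fix a value of $T$. The cycles under consideration that have this cap are consecutive in the numbering of the cycles of type (c). Suppose that $m$ of them have numbers divisible by 25. Then there are at most $25(m+1)$ of them in all.

Let $m\ge2$. The cap was not doubled at the second, ..., $(m-1)$-th of these $m$ cycles. So each of those had at most half the decrease of its predecessor among the $m$. The first had decrease at most $E_i/2$. Applying (16) to the $(m-1)$-th gives

$$2^{-(m-2)}\frac{E_i}2\ge\frac{E_i}{16}\min\Big\{1,\frac{T^2}{t_i^2}\Big\}.$$

Thus $m\le5+2\max\{0,\log_2(t_i/T)\}$, and this is also true for $m<2$. The caps are powers of two not exceeding $4t_i$. Hence the total length of these cycles is at most

$$\sum_T25\,T\big(6+2\max\{0,\log_2(t_i/T)\}\big)\le Ct_i .$$

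Adding all contributions gives (17). ∎

We can now prove the main result.

**Theorem 3.** *Let Assumptions A and B hold, and let $0<\varepsilon<e_0$. Put $D=\max_{x\in\Omega}\operatorname{dist}(x,X^*)$ and $K=\delta e_0+\log_2(8h_0L)$.*

*(i) Algorithm 1 satisfies*

$$N(\varepsilon)\le C\left[\Big(\frac{LD^2}\varepsilon\Big)^{\frac12}+\Big(\frac{MD^{2+\nu}}\varepsilon\Big)^{\frac1{1+\nu}}+\Big(\frac{\delta L^2D^4}\varepsilon\Big)^{\frac13}+K\right].$$

*Thus $e_k=O(k^{-(1+\nu)})$. If $\nu=1$, then (6) holds for all $k\ge CK$.*

*(ii) If $\nu=1$, then $e_k=o(k^{-2})$ for each fixed $f$ and $x_0$.*

*(iii) Suppose that $\nu>0$ and that $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $\Omega$ for some $\mu>0$. Put $\kappa=L/\mu$ and $R=\sqrt{2e_0/\mu}$. Then*

$$N(\varepsilon)\le C\left[\sqrt\kappa\,\Big\lceil\log_2\frac{e_0}\varepsilon\Big\rceil+\frac1\nu\Big(\frac{MR^\nu}\mu\Big)^{\frac1{1+\nu}}+(\delta e_0\kappa^2)^{\frac13}+K\right].$$

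**Proof.** (i) Take $r(E)=D$. The three sums in (17) are geometric, and each is at most an absolute multiple of its last term. The bounds on $e_k$ follow because $e_k$ is nonincreasing.

(ii) Let $\rho(E)$ be the largest distance to $X^*$ from a point with error at most $E$. By compactness, $\rho(E)\to0$ as $E\to0$. The function

$$r(E)=\sup_{E\le E'\le e_0}\rho(E')\sqrt{E/E'}$$

satisfies (14). For every $\theta\in(0,e_0]$ we have $r(E)\le\max\{\rho(\theta),D\sqrt{E/\theta}\}$, so $r(E)\to0$. The $i$-th summand of (17) is therefore $o(E_i^{-1/2})$. Hence $N(\varepsilon)=o(\varepsilon^{-1/2})$, which proves the claim.

(iii) Take $r(E)=\sqrt{2E/\mu}$. The $i$-th summand of (17) becomes

$$\sqrt{2\kappa}+\Big(\frac{2MR^\nu}\mu\,2^{-i\nu/2}\Big)^{\frac1{1+\nu}}+\big(4\delta e_0\kappa^2\,2^{-i}\big)^{\frac13}.$$

There are $\lceil\log_2(e_0/\varepsilon)\rceil$ summands, and the last two terms form convergent geometric series. ∎

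The algorithm uses none of $L$, $M$, $\nu$, $D$ and $\mu$. It evaluates one gradient per iteration. The next result bounds the remaining cost.

**Theorem 4.** *Let Assumptions A and B hold, and fix $f$, $x_0$, $h_0$ and $\delta$. As $\varepsilon\to0$, the number of function values used in an iteration $k<N(\varepsilon)$ is $O(\log(1/\varepsilon))$, uniformly in $k$.*

**Proof.** We may suppose that $\psi_k(h)<0$. By convexity, $\psi_k$ is nonincreasing. On the interval where $\psi_k\ge0$, the points $x_k+\tau u_k$ lie in $\Omega$. There $\psi_k$ is Lipschitz with constant $\Lambda=\frac L2\|u_k\|^2+\delta\|u_k\|^4$.

By (9), the solutions of (8) therefore form an interval of length at least

$$\frac1\Lambda\min\Big\{a_k,\frac{\|u_k\|^2}{16T}\Big\}\ge\frac{\|g_k\|^2}{64T\Lambda}.$$

Every bisection bracket contains this interval. Convexity gives $\|g_k\|>\varepsilon/D$. Lemma 3 with $r=D$ gives $T\le C\sqrt{LD^2/\varepsilon}$, and (10) gives $\|u_k\|\le T\max_\Omega\|g\|$. So the length of the interval is at least a constant times a fixed power of $\varepsilon$, while the first bracket has length at most $h_0$. ∎

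**Remark.** The proof of Theorem 3 is unchanged if steps that do not increase $f$ are inserted between cycles. If the inserted steps never outnumber the others, the iteration bounds at most double. Algorithm 1 can therefore be combined with any other descent formula. For instance, one can spend this allowance on longer and longer runs of the Fletcher-Reeves method with exact line search. The resulting method still has the form (2)-(3), and it also terminates finitely on strongly convex quadratics.

## 4. Lower Bounds

The first bound is classical. We restate it in terms of $D$ to show that the exponent in (6) is optimal.

**Proposition 1.** *For all $k\ge1$ and $L,D>0$, there are a strongly convex quadratic on $R^{k+1}$ with $L$-Lipschitz gradient and a starting point with the given value of $D$, such that every method (2)-(3) has $e_k\ge LD^2/(72k^2)$.*

**Proof.** Let $\kappa=4k^2$ and $\mu=L/\kappa$. The Chebyshev bound for linear conjugate gradients is attained [21]. That is, there are a quadratic on $R^{k+1}$ with spectrum in $[\mu,L]$ and a point $x_0$ with the following property. The least error over $x_0$ plus the $k$-th Krylov subspace is $e_0/P_k\big(\frac{\kappa+1}{\kappa-1}\big)^2$, where $P_k$ is the Chebyshev polynomial of degree $k$.

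The iterate $x_k$ of (2)-(3) lies in this affine subspace. Hence

$$e_k\ge\Big(\frac{2k-1}{2k+1}\Big)^{2k}e_0\ge\frac{e_0}9 .$$

Scale $x_0-x^*$ to obtain the prescribed $D$, and use $e_0\ge\mu D^2/2$. ∎

The second bound shows that the power of $\|d_k\|$ in (5) matters. A more common Armijo-type test [22,23] is

$$f(x_k+\alpha_kd_k)\le f_k-\delta\alpha_k^2\|d_k\|^2,\qquad\delta>0. \tag{21}$$

**Proposition 2.** *Let $m\ge2$ be an integer, let $f(x)=x^{2m}$ on $R$, and suppose that $0<x_0^{2m-2}\le\delta/(4m)$. There is $c>0$ such that every sequence satisfying (2) and (21) has $f_k\ge c\,k^{-m/(m-1)}$ for all $k\ge1$.*

**Proof.** Let $s_k=x_{k+1}-x_k$. Convexity and (21) give $\delta s_k^2\le|g_k||s_k|$. Hence

$$|x_{k+1}|\ge(1-\theta_k)|x_k|,\qquad \theta_k=\frac{2m}\delta\,x_k^{2m-2}.$$

Since $|x_k|$ is nonincreasing, $\theta_k\le1/2$. Therefore

$$\theta_{k+1}^{-1}\le\theta_k^{-1}(1-\theta_k)^{-(2m-2)}\le\theta_k^{-1}+C_m,$$

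where $C_m$ depends only on $m$. Thus $\theta_k\ge(\theta_0^{-1}+C_mk)^{-1}$, and the claim follows. ∎

So under (21), no choice of directions or steps gives a rate $O(k^{-\sigma})$ with a fixed $\sigma>1$ on all coercive convex polynomials. Under (5), Algorithm 1 has the rate $o(k^{-2})$ on each of them.

## 5. Conclusion

The two-term recurrence, sufficient descent and the Armijo-type test (5) are compatible with the optimal order $k^{-2}$ on convex functions with a bounded initial level set and a Lipschitz Hessian. Conjugacy is not needed. Its role is taken by an energy balance that survives both the descent correction and the line search.

The results are theoretical. We have not optimized the constants or tested the method numerically. We also leave two questions open: whether the dependence on $M$ in (6) can be improved, and whether the order $k^{-2}$ is attainable on this class with exact or Wolfe line searches.
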